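\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\Mp}{\mathcal M^+}
\newcommand{\cH}{\mathcal H}
\newcommand{\bH}{\mathbb H}
\newcommand{\bB}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\fD}{\mathfrak D}
\newcommand{\sD}{\mathsf D}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
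\newcommand{\wto}{\rightharpoonup}
\newcommand{\dF}{\frac{\delta F}{\delta\mu}}
\newcommand{\rec}{\varphi'_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\DIV}{div}

\title{EDP-Convergence for Kernel Approximations of\\ Fisher-Rao and Wasserstein Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flows of measures whose growth or velocity field is replaced by a kernel ridge regression estimate, as the ridge parameter $\lambda$ tends to zero. For the Fisher-Rao geometry, Zhu and Mielke proved the $\Gamma$-liminf half of convergence in the sense of the energy-dissipation principle (EDP), assuming that the regularized slope is weakly lower semicontinuous. We prove both halves, in the Fisher-Rao, Wasserstein, and Wasserstein-Fisher-Rao geometries on compact domains, for smooth energies and for power entropies including the Kullback-Leibler (KL) and $\chi^2$-divergences. We also determine when the weak topology can be used. Among all power entropies and the three geometries, weak EDP-convergence holds in exactly two cases: inclusive KL in Fisher-Rao, and KL in Wasserstein. In particular, the hypothesis and the conclusion of the earlier theorem both fail for the Fisher-Rao flow of KL, where we obtain EDP-convergence in a topology that includes the energy. Finally, we prove that the approximate flows exist globally and converge. In the Fisher-Rao geometry, the convergence is uniform on $[0,\infty)$ for every power entropy and every positive initial density of finite energy. For regular data the squared Fisher-Rao error is $O(\lambda)$, and this order is optimal.
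\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}
A common way to solve the measure optimization problem $\min_{\mu\in\Mp}F(\mu)$ is to follow the equation
\begin{equation}
\partial_t\mu=a\DIV\Big(\mu\nabla\dF\Big)-b\,\mu\,\dF .
\label{eq:pde}
\end{equation}
It is the gradient flow of $F$ in the Fisher-Rao (FR) geometry for $(a,b)=(0,1)$, in the Wasserstein (W) geometry for $(1,0)$, and in the Wasserstein-Fisher-Rao (WFR) geometry for $(1,1)$; see \citet{AGS} and \citet{LMS}. In applications the fields in \eqref{eq:pde} have to be estimated. This paper asks in what sense the gradient system survives the estimation.

\paragraph*{Learned growth and velocity fields}
Given a reproducing kernel Hilbert space (RKHS) $\cH$ and $\lambda>0$, the kernel-approximate FR flow is
\begin{equation}
\partial_t\mu=\mu\,r,\qquad
r=\operatorname*{argmin}_{f\in\cH}\Big\{\Big\|f+\dF\Big\|^2_{L^2_\mu}+\lambda\|f\|_{\cH}^2\Big\}.
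\label{eq:krr}
\end{equation}
Applied to the velocity $-\nabla\dF$ of the Kullback-Leibler (KL) divergence, the same regression gives the regularized Stein flow of \citet{He22}. \citet{ZM} identified these equations, and their WFR analogue, as gradient flows of the same energy $F$ with a modified dissipation functional $\fD_\lambda$.

\paragraph*{The approximation limit}
The main convergence theorem of \citet[Section~5.2]{ZM} concerns the FR geometry. If the regularized slope is weakly lower semicontinuous for each $\lambda>0$, then $\fD_\lambda$ satisfies the $\Gamma$-liminf estimate towards $\fD_0$. Under that hypothesis, weak limits of solutions with well-prepared data solve the FR equation. The $\Gamma$-limsup estimate, which would complete convergence in the sense of the energy-dissipation principle (EDP), is not proved there, and the W and WFR cases are left open. The hypothesis is not checked for any particular energy, and the existence and convergence of the solutions are assumed.

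We address these points for the power entropies $F=\mathrm D_p(\cdot|\pi)$, $p\in\R$. Up to constant factors, this family contains the inclusive KL ($p=0$), squared Hellinger ($p=\frac12$), KL ($p=1$), and $\chi^2$ ($p=2$) divergences. Our main result, Theorem~\ref{thm:main}, gives the following picture.
\begin{center}
\begin{tabular}{c|c|c}
geometry & EDP-convergence in the weak topology & EDP-convergence in energy\\ \hline
FR & if and only if $p=0$ & for $p\le0$ and for $p>\frac12$\\
W & if and only if $p=1$ & for $p\ge1$\\
WFR & for no $p$ & for $p\ge1$
\end{tabular}
\end{center}
Here ``in energy'' means that the energies converge together with the measures. The $\Gamma$-liminf estimate in energy holds for every $p$. For smooth energies, such as potential and interaction energies, weak EDP-convergence holds in all three geometries (Corollary~\ref{cor:other}).

The obstruction in the middle column comes from oscillations that are too fine for the kernel to resolve. They store energy, and the stored energy changes the force that the regression sees. Consequently, the theorem of Zhu and Mielke applies to exactly one power entropy, and a different argument is needed for KL.

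We then show that solutions with well-prepared data do not develop such oscillations (Theorem~\ref{thm:flows}). In the FR geometry this covers every $p$, and the initial density need not be continuous, bounded, or bounded away from zero. Theorem~\ref{thm:rate} gives an error bound of optimal order. It depends only on how well $\cH$ approximates the field of the \emph{exact} flow. The closest earlier bound, due to \citet{He22} for KL in the W geometry on $\R^d$, assumes a source condition along the \emph{approximate} flow.

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} fixes the geometries, kernels, and energies. Section~\ref{sec:flows} defines the dissipation functionals and the flows. The convergence results are stated in Section~\ref{sec:analysis}, and most proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists the cases that remain open. The appendix discusses related work and the origins of our methods.

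\paragraph*{Notation}
$\Mp$ is the cone of finite non-negative measures on a compact set $\Omega$. Weak convergence, written $\wto$, is metrized by the bounded Lipschitz distance $\dBL$. The Fisher-Rao (Hellinger) distance is $\FR^2(\mu,\nu)=4\int(\sqrt\mu-\sqrt\nu)^2$. On sets of bounded mass,
\[
\tfrac14\FR^2(\mu,\nu)\le\|\mu-\nu\|_{\mathrm{TV}}\le C\,\FR(\mu,\nu).
\]
The Lebesgue decomposition with respect to the target $\pi$ is always written $\mu=\rho\pi+\mu^\perp$, with matching indices. A \emph{curve} is a weakly continuous map $t\mapsto\mu_t\in\Mp$. Constants $C$ may change from line to line.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Geometries and curves}
Fix $(a,b)\in\{(0,1),(1,0),(1,1)\}$. If $a=0$, then $\Omega$ is a compact subset of $\R^d$ or the unit torus $\Td$, and $\pi$ is any non-atomic probability measure. If $a=1$, then $\Omega=\Td$, and $\pi=e^{-V}\mathrm dx$ is a probability measure with $V$ smooth. We put $\DIV_\pi v=\DIV v-\nabla V\cdot v$.

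A \emph{field} is a pair $w=(v,r)$ of a velocity and a growth rate, with $v=0$ if $a=0$ and $r=0$ if $b=0$. Write $\ip wz_\mu=\int w\cdot z\dd\mu$ and $\sD\psi=(a\nabla\psi,b\psi)$. Let $\bB$ be the Banach space of fields with $v\in C^1$ and $r\in C^0$.

A Borel field with $\int_0^T\|w_t\|_{\mu_t}^2\dd t<\infty$ \emph{drives} the curve $\mu$ if $\partial_t\mu=-\DIV(\mu v)+\mu r$. This means that
\begin{equation}
\int\psi_t\dd\mu_t-\int\psi_0\dd\mu_0
=\int_0^t\Big(\int\partial_s\psi_s\dd\mu_s+\ip{\sD\psi_s}{w_s}_{\mu_s}\Big)\dd s
\label{eq:ce}
\end{equation}
for all $t$ and all $\psi$ such that $\psi$, $\partial_t\psi$, and $\sD\psi$ are continuous. The next fact is standard.

\begin{lemma}[Compactness]
\label{lem:compact}
Let $w^n$ drive $\mu^n$, and let the masses and $\int_0^T\|w^n\|^2_{\mu^n}\dd t$ be uniformly bounded. Along a subsequence, $\mu^n\to\mu$ uniformly in $\dBL$ and $w^n\mu^n\mathrm dt\wto w\mu\,\mathrm dt$, where $w$ drives $\mu$. Moreover, $\int_0^t\|w\|_\mu^2\le\liminf_n\int_0^t\|w^n\|^2_{\mu^n}$ for every $t$.
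\end{lemma}

We use two representations of curves. First let $a=0$. Put $\gamma=\pi+\gamma^\perp$, where $\gamma^\perp$ is the singular part of $\mu_0+\int_0^T\mu_t\dd t$. By \eqref{eq:ce} and Fubini's theorem,
\begin{equation}
\mu_t=f_t\gamma,\qquad \partial_tf=rf,
\label{eq:pointwise}
\end{equation}
with $t\mapsto f_t(x)$ absolutely continuous for $\gamma$-a.e.\ $x$, and $\max_tf_t\in L^1_\gamma$.

Second, let $w\in L^2(0,T;C^2)$, or $w\in L^2(0,T;C^0)$ if $a=0$. Then $w$ drives exactly one curve from each $\mu_0$, and it is given by characteristics \citep{Man}:
\begin{equation}
\mu_t=(X_t)_\#(e^{h_t}\mu_0),\qquad
\partial_t(X,h,j)=(v,r,\DIV_\pi v)\circ X,\qquad (X_0,h_0,j_0)=(\mathrm{id},0,0).
\label{eq:char}
\end{equation}
Liouville's formula reads $\pi=(X_t)_\#(e^{j_t}\pi)$. Hence
\begin{equation}
\rho_t\circ X_t=e^{h_t-j_t}\rho_0,\qquad \mu_t^\perp=(X_t)_\#(e^{h_t}\mu_0^\perp).
\label{eq:density}
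\end{equation}

\subsection{Reproducing kernel Hilbert space}
The following assumption is in force throughout.
\begin{assumption}[Universal kernel]
The kernel $k$ is continuous, and its RKHS $\cH$ is dense in $C(\Omega)$. If $a=1$, then $\cH$ is continuously and densely embedded in $C^2(\Td)$.
\end{assumption}
Gaussian kernels, periodized on the torus, and sufficiently smooth Sobolev kernels are examples. Let $\bH$ be the Hilbert space of fields with components in $\cH$. It is separable, and its embedding into $\bB$ is dense and compact. We set
\[
\ip wz_{\mu,\lambda}=\ip wz_\mu+\lambda\ip wz_{\bH},
\]
where the last term is omitted for $\lambda=0$.

\subsection{Power entropies}
Fix $p\in\R$, and define $\varphi$ by $\varphi''(s)=s^{p-2}$ and $\varphi(1)=\varphi'(1)=0$. Then $\varphi(0)=1/p$ if $p>0$, and $\varphi(0)=\infty$ otherwise. The slope at infinity is $\rec=1/(1-p)$ if $p<1$, and $\rec=\infty$ otherwise. With $\infty\cdot0=0$, the \emph{energy measure} and the energy are
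\[
\cE_\mu=\varphi(\rho)\pi+\rec\mu^\perp,\qquad F(\mu)=\mathrm D_p(\mu|\pi)=\cE_\mu(\Omega).
\]
For any finite reference measure, such a functional is convex and weakly lower semicontinuous \citep[Section~2]{LMS}. Also $\mu(\Omega)\le C(1+F(\mu))$.

Let $g(s)=s\varphi'(s)$, and let $P=g-\varphi$ be the pressure. Comparing second derivatives, and values and slopes at $s=1$, gives
\begin{gather}
g(s)=p\varphi(s)+s-1,\qquad P(s)=(p-1)\varphi(s)+s-1,\label{eq:gP}\\
\varphi(\beta s)=\beta^p\varphi(s)+\varphi(\beta)+g(\beta)(s-1)\qquad(\beta>0).\label{eq:scale}
\end{gather}
We also have $pP(s)=s^p-1$ and $(p-1)\varphi'(s)=s^{p-1}-1$.

For a function $\sigma$ with values in a compact subset of $(0,\infty)$, the \emph{relative energy} $E(\mu|\sigma)$ is the total mass of
\begin{equation}
\cE_{\mu|\sigma}=\cE_\mu-\varphi'(\sigma)\mu+P(\sigma)\pi
=\sigma^p\varphi(\rho/\sigma)\pi+\rec\sigma^{p-1}\mu^\perp\ \ge0.
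\label{eq:rel}
\end{equation}
Since $\varphi(s)/(\sqrt s-1)^2$ has a positive infimum,
\begin{equation}
\FR^2(\mu,\sigma\pi)\le C_p\,\|\sigma^{1-p}\|_\infty\,E(\mu|\sigma).
\label{eq:coercive}
\end{equation}

\begin{lemma}[Convergence in energy; cf.\ \citealp{Vis}]
\label{lem:energy}
If $\mu^n\wto\mu$ and $F(\mu^n)\to F(\mu)<\infty$, then $\cE_{\mu^n}\wto\cE_\mu$. If moreover $\mu\ll\pi$, then $\FR(\mu^n,\mu)\to0$.
\end{lemma}

\section{Kernel-approximate gradient flows}
\label{sec:flows}

\subsection{Gradient structure}
Let $F(\mu)<\infty$. The derivative of $F$ along a field $z=(v,r)\in\bB$ is the \emph{force}
\[
\ell_\mu(z)=\int\big(g(\rho)r-P(\rho)\DIV_\pi v\big)\dd\pi+\rec\int r\dd\mu^\perp .
\]
For a smooth positive density it equals $\ip{\sD\dF}{z}_\mu$. By \eqref{eq:gP},
\begin{equation}
\ell_\mu(z)=\int c_z\dd\cE_\mu+\int(r-\DIV_\pi v)\dd(\mu-\pi),\qquad
c_z:=p\,r-(p-1)\DIV_\pi v .
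\label{eq:force}
\end{equation}
Thus the force is nonlinear in $\mu$ only through the energy measure. The coefficient $c_z$ vanishes for all $z$ in exactly two cases: FR with $p=0$, and W with $p=1$.

\begin{definition}[Slope term and dissipation functional]
For $\lambda\ge0$, set
\begin{align*}
\cS_\lambda(\mu)&=\sup_{z\in\bH}\Big\{\ell_\mu(z)-\frac12\|z\|^2_{\mu,\lambda}\Big\},\\
\fD_\lambda(\mu)&=\inf_{w\text{ drives }\mu}\ \int_0^T\frac12\|w_t\|^2_{\mu_t,\lambda}\dd t+\int_0^T\cS_\lambda(\mu_t)\dd t .
\end{align*}
For $\lambda>0$ the infimum runs over $w\in L^2(0,T;\bH)$. We use $\inf\emptyset=\infty$.
\end{definition}

A finite infimum is attained, since it minimizes a Hilbert norm over a closed affine set. If $\ell_\mu=\ip\xi\cdot_\mu$ with $\xi\in L^2_\mu$, then
\[
\cS_\lambda(\mu)=\tfrac12\ip{\xi}{(\K_\mu+\lambda)^{-1}\K_\mu\xi}_\mu\quad(\lambda>0),\qquad
\cS_0(\mu)=\tfrac12\|\xi\|_\mu^2,
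\]
where $\K_\mu$ is the integral operator of $k$ on $L^2_\mu$. These are the dual dissipation potentials of \citet{ZM}. If there is no such $\xi$, then $\cS_0(\mu)=\infty$ by the Riesz theorem. Since $\bH$ is a product, $\cS_\lambda$ is the sum of a transport part and a reaction part.

\begin{lemma}[The limit slope]
\label{lem:slope}
Let $\Sigma(s)=s\varphi'(s)^2$ for $s>0$, and $\Sigma(0)=0$. If $b=1$, the reaction part of $2\cS_0(\mu)$ is $\int\Sigma(\rho)\dd\pi+(\rec)^2\mu^\perp(\Omega)$. If $a=1$, $p\ge1$, and $\alpha=p-\frac12$, the transport part of $2\cS_0(\mu)$ is $\alpha^{-2}\int|\nabla\rho^\alpha|^2\dd\pi$ when $\rho^\alpha\in H^1$, and is infinite otherwise.
\end{lemma}

\subsection{Existence of the learned flow}
\begin{definition}[$\lambda$-flow]
Let $\lambda\ge0$. A curve $\mu$ on $[0,\infty)$ with $F(\mu_0)<\infty$ is a \emph{$\lambda$-flow} if it is driven on bounded intervals by a field $w$, lying in $L^2_{\rm loc}([0,\infty);\bH)$ if $\lambda>0$, such that
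\begin{gather}
\ip{w_t}{z}_{\mu_t,\lambda}=-\ell_{\mu_t}(z)\quad\text{for all }z\in\bH\text{ and a.e. }t,\label{eq:flow}\\
F(\mu_t)+\int_0^t\|w_s\|^2_{\mu_s,\lambda}\dd s\le F(\mu_0)\quad\text{for all }t.\label{eq:edi}
\end{gather}
\end{definition}
For $\lambda>0$, \eqref{eq:flow} is the normal equation of the regression \eqref{eq:krr} or of its W and WFR versions. A $0$-flow is an energy-dissipating weak solution of \eqref{eq:pde}.

\begin{proposition}[Well-posedness]
\label{prop:exist}
Let $\lambda>0$ and $F(\mu_0)<\infty$. There is exactly one $\lambda$-flow from $\mu_0$, and it satisfies \eqref{eq:edi} with equality. It is also the only curve from $\mu_0$ with $F(\mu_T)+\fD_\lambda(\mu)\le F(\mu_0)$ for every $T$.
\end{proposition}

We will compare these flows with \emph{classical solutions} $\sigma_t\pi$ of \eqref{eq:pde}, that is, of
\[
\partial_t\sigma=a\DIV_\pi\nabla P(\sigma)-b\,g(\sigma).
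\]
Here $\sigma_0$ is positive and continuous, and smooth if $a=1$. The flow of $\dot s=-g(s)$ is
\[
\Phi_t(s)=\big(1+e^{-t}(s^{1-p}-1)\big)^{1/(1-p)}\quad(p\ne1),\qquad \Phi_t(s)=s^{e^{-t}}\quad(p=1).
\]
If $a=0$, then $\sigma_t=\Phi_t(\sigma_0)$. In all cases, $m\le\sigma_0\le M$ implies $\Phi_{bt}(m)\le\sigma_t\le\Phi_{bt}(M)$ by comparison. For $a=1$ the equation is therefore uniformly parabolic, and it has a global smooth solution \citep{LSU}.

\section{Analysis}
\label{sec:analysis}

\subsection{Evolutionary $\Gamma$-convergence and its topology}
\begin{definition}[EDP-convergence]
Curves $\mu^\lambda$ on $[0,T]$ converge to $\mu$ \emph{weakly} if their masses and energies are uniformly bounded and $\mu^\lambda_t\wto\mu_t$ for all $t$. They converge \emph{in energy} if in addition $\int_0^T|F(\mu^\lambda_t)-F(\mu_t)|\dd t\to0$. For either notion, \emph{EDP-convergence} as $\lambda\downarrow0$ means that the following hold for every $T$.
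\begin{itemize}
\item[($\Gamma$inf)] If $\mu^\lambda\to\mu$, then $\liminf_\lambda\fD_\lambda(\mu^\lambda)\ge\fD_0(\mu)$.
\item[($\Gamma$sup)] Every curve $\mu$ of bounded energy has a \emph{recovery family} $\mu^\lambda\to\mu$, that is, one with $\limsup_\lambda\fD_\lambda(\mu^\lambda)\le\fD_0(\mu)$.
\end{itemize}
\end{definition}
The weak notion is the one used by \citet{ZM}.

\begin{theorem}[EDP-convergence of the kernel-approximate gradient systems]
\label{thm:main}
Let $F=\mathrm D_p(\cdot|\pi)$, in the FR, W, or WFR geometry.
\begin{enumerate}
\item[(i)] For every $p\in\R$, \textup{($\Gamma$inf)} holds for convergence in energy.
\item[(ii)] Let $p\ge1$, or let the geometry be FR and $p\notin(0,\frac12]$. Then \textup{($\Gamma$sup)} holds for convergence in energy, so the systems EDP-converge in energy. For FR and $p\in(0,\frac12]$, such a recovery family exists for every curve of bounded energy with $\rho>0$ $\mathrm dt\otimes\pi$-a.e.
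\item[(iii)] For every $p\in\R$, the following are equivalent:
\begin{enumerate}
\item[(a)] the systems EDP-converge weakly;
\item[(b)] \textup{($\Gamma$inf)} holds for weak convergence;
\item[(c)] for some $\lambda>0$, $\cS_\lambda$ is weakly lower semicontinuous on the sublevel sets of $F$;
\item[(d)] the geometry is FR and $p=0$, or the geometry is W and $p=1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}[Hellinger convergence is not enough]
\label{rem:spikes}
Let $b=1$ and $p\ge1$. There are constant curves $\mu^\lambda$ of bounded energy with $\FR(\mu^\lambda,\mu)\to0$ and $\fD_\lambda(\mu^\lambda)\to0<\fD_0(\mu)$. They are constructed after the proof of the theorem. Thus convergence in energy cannot be replaced in (i) by convergence in the distance $\FR$.
\end{remark}

Other energies can be treated in the same way. If $G:\Mp\to\R$ has first variation $G'[\mu]$, its force is $z\mapsto\ip{\sD G'[\mu]}z_\mu$, and $\cS_\lambda$ and $\fD_\lambda$ are defined as before. Call $G$ \emph{smooth} if it is weakly continuous and $\mu\mapsto\sD G'[\mu]$ is continuous from the weak topology to $C^0$. Potential energies, interaction energies, and the squared maximum mean discrepancy are smooth when their potentials and kernels are $C^1$.

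\begin{corollary}[Other energies]
\label{cor:other}
\begin{enumerate}
\item[(i)] If $G$ is smooth, the systems with energy $G$ EDP-converge weakly in all three geometries. Parts (i) and (ii) of Theorem~\ref{thm:main}, and the implication (d)$\Rightarrow$(a), also hold for $F+G$.
\item[(ii)] In the FR geometry, \textup{($\Gamma$sup)} holds for every $G$ such that $G(\mu)$ and $\|G'[\mu]\|_{L^2_\mu}$ are finite and continuous with respect to $\FR$. For such energies, the lower semicontinuity hypothesis of \citet{ZM} therefore gives full weak EDP-convergence.
\end{enumerate}
\end{corollary}

\subsection{Convergence of the gradient flow solutions}
Bounded energy and dissipation give only weak compactness of the $\lambda$-flows. Outside the two cases in (d), one must also exclude a loss of energy in the limit. The next inequality does this. For a classical solution $\sigma$ and a field $z=(v,r)$, write
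\[
\zeta=\varphi'(\sigma),\qquad u=-\sD\zeta,\qquad
Lz=\sigma^{p-1}(r-\DIV_\pi v)-v\cdot\nabla\zeta .
\]
Then $u$ drives $\sigma\pi$, and $\partial_t\zeta=Lu$.

\begin{proposition}[Relative energy inequality]
\label{prop:rel}
Let $\mu$ be a $\lambda$-flow with $\lambda\ge0$, let $\sigma$ be a classical solution, and let $z\in L^2(0,T;\bH)$. For $t\le T$,
\begin{multline}
E(\mu_t|\sigma_t)\le E(\mu_0|\sigma_0)+\frac14\int_0^t\Big(\|z-u\|_\mu^2+\lambda\|z\|^2_{\bH}\Big)\dd s\\
+\int_0^t\Big(\int c_z\dd\cE_{\mu|\sigma}+\int L(z-u)\dd(\mu-\sigma\pi)\Big)\dd s.
\label{eq:relineq}
\end{multline}
\end{proposition}

\begin{theorem}[Convergence of solutions]
\label{thm:flows}
Let $F(\mu_0)<\infty$, and assume one of the following:
\begin{enumerate}
\item[(A)] the geometry is FR, $p\in\R$, and $\rho_0>0$ $\pi$-a.e.\ in case $0<p<1$;
\item[(B)] the geometry is W or WFR, and $p=1$;
\item[(C)] the geometry is W or WFR, $p\in\R$, and $\mu_0$ has a smooth positive density.
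\end{enumerate}
Then there is exactly one $0$-flow $\mu$ from $\mu_0$. Let $\mu^\lambda$ be $\lambda$-flows with well-prepared data, meaning $\mu_0^\lambda\wto\mu_0$ and $F(\mu_0^\lambda)\to F(\mu_0)$. For every $T<\infty$,
\[
\lim_{\lambda\downarrow0}\ \sup_{t\le T}\Big(\dBL(\mu^\lambda_t,\mu_t)+|F(\mu_t^\lambda)-F(\mu_t)|\Big)=0 .
\]
If $\mu_0\ll\pi$, one may replace $\dBL$ by $\FR$. One may take $T=\infty$ whenever $F(\mu_t)\to0$ as $t\to\infty$, which holds in case (A) if $\rho_0>0$ $\pi$-a.e.
\end{theorem}

The positivity condition in (A) is necessary for uniqueness. Indeed, for $0<p<1$, both $0$ and $(1-e^{-t})^{1/(1-p)}$ solve $\dot s=-g(s)$ from $s=0$, and both satisfy the energy balance.

\begin{theorem}[Error bound]
\label{thm:rate}
Let $\mu_t=\sigma_t\pi$ be a classical solution, and let $\mu^\lambda$ be the $\lambda$-flow from $\mu_0$.
\begin{enumerate}
\item[(i)] In each geometry and for each $p$ and $T$, there is $C$ independent of $\lambda$ such that
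\[
\sup_{t\le T}\FR^2(\mu_t^\lambda,\mu_t)\le C\inf_{z\in L^2(0,T;\bH)}\int_0^T\Big(\|z_t-u_t\|^2_{\bB}+\lambda\|z_t\|^2_{\bH}\Big)\dd t .
\]
The right-hand side is $O(\lambda)$ if $u\in L^2(0,T;\bH)$, for example for smooth data and a Sobolev kernel on $\Td$.
\item[(ii)] For KL in the FR geometry with $\log\sigma_0\in\cH$,
\[
\sup_{t\ge0}\tfrac14\FR^2(\mu_t^\lambda,\mu_t)\le\sup_{t\ge0}\mathrm D_1(\mu_t^\lambda|\mu_t)\le\frac{\lambda\,\|\log\sigma_0\|_{\cH}^2}{8\min\{1,\min\sigma_0\}} .
\]
\item[(iii)] The order in (ii) is optimal for every kernel. Let $\eps=(10\max_x\sqrt{k(x,x)})^{-1}$. For each $\lambda$ in some sequence tending to zero, there is $\sigma_0$ with $\|\log\sigma_0\|_{\cH}=\eps$, $\sigma_0\ge e^{-1/10}$, and $\FR^2(\mu_1^\lambda,\mu_1)\ge\lambda\eps^2/80$.
\end{enumerate}
\end{theorem}

\section{Further proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
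Put $J^n=w^n\mu^n\mathrm dt$. By Cauchy-Schwarz, $|J^n|([s,t]\times\Omega)\le C\sqrt{t-s}$. So the curves are equicontinuous, and along a subsequence $\mu^n\to\mu$ uniformly and $J^n\wto J$. By the same bound, the restrictions of $J^n$ to each $[0,t]\times\Omega$ converge as well. For continuous $z$,
\[
2\int_{[0,t]\times\Omega}z\cdot\mathrm dJ-\int_0^t\|z\|_\mu^2\dd s\le\liminf_n\int_0^t\|w^n\|_{\mu^n}^2\dd s .
\]
The Riesz theorem gives $J=w\mu\,\mathrm dt$ with the stated bound. Equation \eqref{eq:ce} is linear in $(\mu,J)$ and passes to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For continuous $\psi$ with $0\le\psi\le1$, the functional $\int\psi\dd\cE_\mu=\mathrm D_p(\psi\mu|\psi\pi)$ is weakly lower semicontinuous. The same holds with $1-\psi$. The sum of the two converges along $\mu^n$, so each of them converges.

Now let $\mu\ll\pi$. By convexity and lower semicontinuity,
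\[
\int\Big(\tfrac12\varphi(\rho^n)+\tfrac12\varphi(\rho)-\varphi\big(\tfrac{\rho^n+\rho}2\big)\Big)\dd\pi
=\tfrac12F(\mu^n)+\tfrac12F(\mu)-F\big(\tfrac{\mu^n+\mu}2\big)\to0 .
\]
The integrand is zero at $\rho^n=\rho$ and strictly increases as $\rho^n$ moves away from $\rho$. Hence $\rho^n\to\rho$ in measure, and
$\|\mu^n-\mu\|_{\rm TV}=\mu^n(\Omega)-\mu(\Omega)+2\int(\rho-\rho^n)^+\dd\pi\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
The reaction force is the measure $g(\rho)\pi+\rec\mu^\perp$. It does not charge the absolutely continuous part of $\{\rho=0\}$: we have $g(0)=0$ if $p>0$, and $\rho>0$ a.e.\ if $p\le0$. Its density with respect to $\mu$ is thus $\varphi'(\rho)$, and $\rec$ on the singular part. This gives the first formula.

The transport force is $-\frac1p\int\rho^p\DIV(e^{-V}v)\dd x$. It is represented by $\xi\in L^2_\mu$ if and only if $\rho^p\in W^{1,1}$ and $\nabla\rho^p=p\rho\xi$. In that case
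$\nabla(\rho^p+\delta)^{\alpha/p}=\alpha(\rho^p+\delta)^{-1/(2p)}\rho\xi$
converges to $\alpha\sqrt\rho\,\xi$ in $L^2$ as $\delta\to0$. So $\nabla\rho^\alpha=\alpha\sqrt\rho\,\xi$, and $\rho^\alpha\in H^1$ by Poincar\'e's inequality. The converse is the chain rule for $\rho^p=(\rho^\alpha)^{p/\alpha}$, where $1<p/\alpha\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Let $w\in L^2(0,T;\bH)$ drive $\mu$, and put $\beta=e^{h_t-j_t}$. By \eqref{eq:density} and \eqref{eq:scale},
\begin{equation}
\cE_{\mu_t}=(X_t)_\#\Big(e^{j_t}\big[\beta^p\cE_{\mu_0}+\varphi(\beta)\pi+g(\beta)(\mu_0-\pi)\big]\Big).
\label{eq:lagr}
\end{equation}
In particular $F(\mu_t)=\int\varphi(\beta\rho_0)e^{j_t}\dd\pi+\rec\int e^{h_t}\dd\mu_0^\perp$ is finite. By \eqref{eq:scale} we may differentiate under the integral. This gives the chain rule
\begin{equation}
F(\mu_t)-F(\mu_0)=\int_0^t\ell_{\mu_s}(w_s)\dd s.
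\label{eq:chain}
\end{equation}

Now regard $Y=(X-\mathrm{id},h,j)$ as an arbitrary element of $C(\Omega;\R^{d+2})$. If $a=0$, keep only $h$. Define $\mu[Y]$ by the first formula in \eqref{eq:char}, $\cE[Y]$ by \eqref{eq:lagr}, and then $\ell[Y]\in\bH^*$ by \eqref{eq:force}. For $a=1$ and $z,z'$ in the unit ball of $\bH$, the functions $z$, $z\cdot z'$, and $\DIV_\pi v$ are uniformly bounded and Lipschitz. For $a=0$ only boundedness is needed. Hence $\ell[Y]$ and the bilinear form $\ip\cdot\cdot_{\mu[Y]}$ on $\bH$ are bounded and Lipschitz in $Y$ on bounded sets.

Since $\lambda>0$, the same holds for the solution $w[Y]\in\bH$ of $\ip w\cdot_{\mu[Y],\lambda}=-\ell[Y]$, and so for the right-hand side of the differential equation in \eqref{eq:char}. The Picard-Lindel\"of theorem gives a unique maximal solution. Its curve satisfies \eqref{eq:flow}, and by \eqref{eq:chain} it satisfies \eqref{eq:edi} with equality. Thus $\lambda\int_0^t\|w\|_{\bH}^2\le F(\mu_0)$, so $Y$ stays bounded on bounded intervals and is global. The characteristics of any $\lambda$-flow solve the same equation, which proves uniqueness.

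Finally, let $\fD_\lambda(\mu)<\infty$, let $w$ be the optimal driving field, and let $w_t^*\in\bH$ solve \eqref{eq:flow} at $\mu_t$. Then $\cS_\lambda(\mu_t)=\frac12\|w^*_t\|^2_{\mu_t,\lambda}$, and \eqref{eq:chain} gives
$F(\mu_T)-F(\mu_0)+\fD_\lambda(\mu)=\frac12\int_0^T\|w-w^*\|^2_{\mu,\lambda}\dd t$.
This is non-positive only if $w=w^*$. Conversely, the $\lambda$-flow satisfies the inequality by \eqref{eq:edi}.
\end{proof}

The recovery families rest on two lemmas. The first replaces convexity of $f\mapsto\int|\nabla f^\alpha|^2$, which fails for $\alpha>1$. Let $\eta_\eps$ be a standard mollifier supported in the ball of radius $\eps$, and let $A_\eps\psi(x)$ be the average of $\psi$ over $B_\eps(x)$. We use dominated convergence in its general form, with majorants that converge in $L^1$.

\begin{lemma}[Mollified Fisher information]
\label{lem:mollify}
Let $\alpha\ge\frac12$, $f\ge0$, and $y=f^\alpha\in H^1(\Td)$. Put $f^\eps=\eta_\eps*f$. Let $\Theta_\eps=\alpha(f^\eps)^{\alpha-1}\nabla f^\eps$ on $\{f^\eps>0\}$, and $\Theta_\eps=0$ elsewhere. Then $|\Theta_\eps|^2\le CA_\eps|\nabla y|^2$ with $C$ independent of $f$ and $\eps$, and $\Theta_\eps\to\nabla y$ in $L^2$.
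\end{lemma}
\begin{proof}
Let $\beta=1/\alpha\in(0,2]$. If $\alpha\le1$, then $\nabla f=\beta f^{1-\alpha}\nabla y$. Cauchy-Schwarz and Jensen's inequality, with $0\le2-2\alpha\le1$, give
\[
|\nabla f^\eps|^2\le\beta^2(f^\eps)^{2-2\alpha}\,\eta_\eps*|\nabla y|^2 .
\]
If $\alpha>1$, fix $x$ with $f^\eps(x)>0$ and put $\bar y=A_\eps y(x)>0$. We have $|s^\beta-\bar y^\beta|\le\bar y^{\beta-1}|s-\bar y|$ for all $s\ge0$. Since $\int\nabla\eta_\eps=0$, Poincar\'e's inequality on $B_\eps(x)$ gives
\[
|\nabla f^\eps(x)|\le C\eps^{-1}A_\eps|y^\beta-\bar y^\beta|(x)\le C\bar y^{\beta-1}A_\eps|\nabla y|(x).
\]
By Jensen's inequality $f^\eps(x)\le C\bar y^\beta$, so $f^\eps(x)^{\alpha-1}\le C\bar y^{1-\beta}$. This proves the pointwise bound in both cases.

Let $x$ be a Lebesgue point of $f$, $y$, $\nabla y$, and $|\nabla y|^2$. For a.e.\ such point with $y(x)=0$ we have $\nabla y(x)=0$, and the bound gives $\Theta_\eps(x)\to0$. If $y(x)>0$, we use
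\[
|s^\beta-\bar y^\beta-\beta\bar y^{\beta-1}(s-\bar y)|\le C\bar y^{\beta-2}(s-\bar y)^2\qquad(s\ge0),
\]
which holds because $0<\beta\le2$. With Poincar\'e's inequality,
\[
\nabla f^\eps(x)=\beta\bar y^{\beta-1}\,\eta_\eps*\nabla y(x)+O\big(\eps\,\bar y^{\beta-2}A_\eps|\nabla y|^2(x)\big)\longrightarrow\beta y(x)^{\beta-1}\nabla y(x).
\]
So $\Theta_\eps\to\nabla y$ a.e. Since $A_\eps|\nabla y|^2$ converges in $L^1$, the convergence holds in $L^2$.
\end{proof}

\begin{lemma}[Density of kernel-driven curves]
\label{lem:dense}
Let $w$ drive $\mu$. There are curves $\mu^n$ driven by $w^n\in L^2(0,T;\bH)$ such that $\mu^n\to\mu$ uniformly in $\dBL$, uniformly in total variation if $a=0$, and
\[
\limsup_n\int_0^T\|w^n\|^2_{\mu^n}\dd t\le\int_0^T\|w\|_\mu^2\dd t.
\]
If $p$ and $\mu$ are as in Theorem~\ref{thm:main}(ii) and $\int_0^T\cS_0(\mu_t)\dd t<\infty$, we can also achieve $\mu^n\to\mu$ in energy and $\limsup_n\int_0^T\cS_0(\mu^n_t)\dd t\le\int_0^T\cS_0(\mu_t)\dd t$.
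\end{lemma}
\begin{proof}
In each case we first approximate $\mu$ by regular curves, and then approximate a regular curve by kernel-driven ones. In the second approximation the energies converge uniformly in time. A diagonal sequence therefore has bounded energy and all the other properties. Claims about $F$ and $\cS_0$ below are made under the additional hypotheses.

\medskip\noindent\underline{(A) Truncation, $a=0$.}
Use \eqref{eq:pointwise}, and let $f^n=\min\{\max\{f,1/n\},n\}$ and $\mu^n=f^n\gamma$. Since $|f^n_t-f_t|\le\frac1n+(\max_sf_s-n)^+$, these curves converge uniformly in total variation. They are driven by $r\mathbf 1_{\{1/n<f<n\}}$, so the action does not increase.

We have $\varphi(f^n)\le\varphi(f)$ and $\varphi(f^n)\to\varphi(f)$. The singular part is absent for $p\ge1$. For $p<1$, it contributes a constant multiple of its mass to $F$ and to $\cS_0$. Hence $\mu^n\to\mu$ in energy, and by Lemma~\ref{lem:slope} it remains to compare $\Sigma(f^n)$ with $\Sigma(f)$, $\mathrm dt\otimes\pi$-a.e.

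The function $\Sigma$ increases on $[1,\infty)$. If $p>\frac12$, then $\Sigma(f^n)\le\Sigma(f)+\Sigma(1/n)$ and $\Sigma(1/n)\to0$. If $p\le\frac12$, then $\Sigma(s)=(1-p)^{-2}(s^{p-1/2}-s^{1/2})^2$ decreases on $(0,1]$, and $f>0$ a.e.\ by hypothesis or by finiteness of $F$. So $\Sigma(f^n)\le\Sigma(f)$.

\medskip\noindent\underline{(B) Kernel approximation, $a=0$.}
A truncated curve has the form $e^{h}\gamma$ with $h\in H^1(0,T;L^2_\gamma)$ and $|h|\le R$. The piecewise linear interpolants of $h$ in time converge in this space and obey the same bound. Approximate their nodal values in $L^2_\gamma$ by continuous functions bounded by $R$, and approximate these uniformly by elements of $\cH$. We obtain $h^i\in H^1(0,T;\cH)$ with $|h^i|\le R+1$ and $h^i\to h$ in $H^1(0,T;L^2_\gamma)$, hence in $C([0,T];L^2_\gamma)$.

The curve $e^{h^i}\gamma$ is driven by $\partial_th^i$, and its action $\iint|\partial_th^i|^2e^{h^i}\dd\gamma\dd t$ converges. The density and the integrands of $F$ and $\cS_0$ are Lipschitz functions of $h^i\in[-R-1,R+1]$. So the measures, energies, and slope terms converge uniformly in $t$.

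\medskip\noindent\underline{(C) Mollification, $a=1$.}
For $0<\delta\le\eps<\frac12$, put
\[
f^\eps=\eta_\eps*\mu,\qquad f^{\eps,\delta}=(1-\delta)f^\eps+\delta,\qquad
w^{\eps,\delta}=(1-\delta)\,\frac{\eta_\eps*(w\mu)}{f^{\eps,\delta}} .
\]
The field $w^{\eps,\delta}\in L^2(0,T;C^2)$ drives $f^{\eps,\delta}\mathrm dx$, and these curves converge to $\mu$ uniformly in $\dBL$. The action does not increase, because $|\eta_\eps*(w\mu)|^2\le f^\eps\cdot\eta_\eps*(|w|^2\mu)$.

Now let $p\ge1$, $\mu=f\,\mathrm dx$, and $\alpha=p-\frac12$. Lemma~\ref{lem:slope}, the energy bound, and Poincar\'e's inequality give $f^\alpha\in L^2(0,T;H^1)$. By Lemma~\ref{lem:mollify} and dominated convergence in time, $\Theta_\eps\to\nabla f^\alpha$ in $L^2((0,T)\times\Td)$. For fixed $\eps$ and $\delta\to0$, we have $\nabla(f^{\eps,\delta})^\alpha\to\Theta_\eps$ pointwise, since $\nabla f^\eps=0$ where $f^\eps=0$. These gradients are bounded by $|\Theta_\eps|$ if $\alpha\le1$, and by a constant depending on $\eps$ if $\alpha>1$. We can therefore choose $\delta=\delta(\eps)$ so that
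\begin{equation}
\nabla(f^{\eps,\delta})^\alpha\to\nabla f^\alpha\quad\text{in }L^2((0,T)\times\Td).
\label{eq:gradconv}
\end{equation}

Let $\Xi$ be one of the continuous functions $\varphi$, $\Sigma$, $s^{2\alpha}$. Then $1+\Xi(se^{V(x)})$ is bounded above and below by constant multiples of $1+\Psi(s)$ for a convex $\Psi\ge0$. For $p>1$ take $s^p$, $s^{2p-1}$, $s^{2p-1}$, respectively. For $p=1$ take $s\log^+s$, $s(\log^+s)^2$, $s$. Jensen's inequality gives
\[
\Xi(f^{\eps,\delta}e^V)\le C\big(1+\eta_\eps*\Psi(f)\big).
\]
For $\Xi=\varphi$, this bounds the energies uniformly and gives their convergence for each $t$. For $\Xi=\Sigma$, it gives convergence of the reaction part of $\int_0^T\cS_0$. For $\Xi=s^{2\alpha}$, together with \eqref{eq:gradconv}, it gives $(f^{\eps,\delta}e^V)^\alpha\to\rho^\alpha$ in $L^2(0,T;H^1)$. So the transport part converges too.

\medskip\noindent\underline{(D) Kernel approximation, $a=1$.}
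A curve from (C) has a smooth positive initial density and a field $w\in L^2(0,T;C^2)$. Choose $\bH$-valued step functions $w^i\to w$ in $L^2(0,T;C^2)$, and let them drive curves from the same initial datum. Apply Gr\"onwall's lemma to \eqref{eq:char} and to its derivative in $x$. It shows that $X^i_t$, $(X^i_t)^{-1}$, $h^i_t$, and $j^i_t$ converge in $C^1$, uniformly in $t$. By \eqref{eq:density}, the densities converge in $C([0,T];C^1)$ and stay bounded away from zero. So the action converges, and $F$ and $\cS_0$ converge uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{(A) The $\Gamma$-liminf estimate.}
Let $\mu^\lambda\to\mu$ in energy, and assume that the lower limit is finite. Pass to a sequence that attains it and along which $F(\mu_t^\lambda)\to F(\mu_t)$ for a.e.\ $t$. Since $\|w\|_{\mu,\lambda}\ge\|w\|_\mu$, Lemma~\ref{lem:compact} gives the lower bound for the first term of $\fD_\lambda$.

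By Lemma~\ref{lem:energy} and \eqref{eq:force}, for a.e.\ $t$ we have $\ell_{\mu_t^\lambda}(z)\to\ell_{\mu_t}(z)$ for all $z\in\bH$. Hence
\[
\liminf_\lambda\cS_\lambda(\mu^\lambda_t)\ge\ell_{\mu_t}(z)-\tfrac12\|z\|^2_{\mu_t}.
\]
Take the supremum over $z$ and apply Fatou's lemma. This proves (i).

\medskip\noindent\underline{(B) The $\Gamma$-limsup estimate.}
If $\fD_0(\mu)=\infty$, take $\mu^\lambda=\mu$. Otherwise apply Lemma~\ref{lem:dense} to the optimal driving field. Since $\cS_\lambda\le\cS_0$,
\[
\fD_\lambda(\mu^n)\le\int_0^T\Big(\tfrac12\|w^n\|_{\mu^n}^2+\cS_0(\mu^n)\Big)\dd t+\frac\lambda2\|w^n\|^2_{L^2(0,T;\bH)} .
\]
Let $n=n(\lambda)\to\infty$ so slowly that the last term vanishes. This proves (ii).

\medskip\noindent\underline{(C) Sufficiency of (d).}
Under (d) we have $c_z=0$, so $\ell_\mu(z)$ is weakly continuous in $\mu$ by \eqref{eq:force}. Each $\cS_\lambda$ is then a supremum of continuous functions, and step (A) works without convergence of the energies. Together with (ii), this gives (a), (b), and (c).

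\medskip\noindent\underline{(D) Necessity of (d).}
Suppose that (d) fails. Since (a) implies (b), it suffices to disprove (b) and (c). We choose $\mu=\rho\pi$ and a continuous function $\theta\ge0$ as follows.
\begin{itemize}
\item If $bp\ne0$, let $\rho\equiv s$ with $p(s-1)<0$, and let $\theta=-g(s)/p>0$.
\item Otherwise $a=1$ and $p\ne1$. Let $\rho$ be smooth, positive, and non-constant, and let $\theta=(\kappa-P(\rho))/(p-1)$. Here $\kappa=\max P(\rho)$ if $p>1$, and $\kappa=\min P(\rho)$ if $p<1$.
\end{itemize}
Define $\tilde\ell(z)=\ell_\mu(z)+\int c_z\theta\dd\pi$ and $\tilde\cS_\lambda=\sup_{z\in\bH}\{\tilde\ell(z)-\frac12\|z\|^2_{\mu,\lambda}\}$. Recall that $\int\DIV_\pi v\dd\pi=0$. In the first case, $\tilde\ell=0\ne\ell_\mu$. In the second, the transport part of $\tilde\ell$ vanishes, that of $\ell_\mu$ does not, and the reaction parts agree. In both cases
\begin{equation}
\tilde\cS_\lambda<\cS_\lambda(\mu)<\infty\qquad\text{for all }\lambda\ge0 .
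\label{eq:gap}
\end{equation}

We now realize $\theta$ as the energy of an oscillation. The function $q(\tau)=\frac12\varphi(1+\tau)+\frac12\varphi(1-\tau)$ increases strictly from $0$ on $[0,\frac12]$. If $\rho$ is uniformly close to $1$, then $\theta$ is small, so there is a continuous $\tau:\Omega\to[0,\frac12]$ with $\rho^pq(\tau)=\theta$. Partition $\Omega$ into finitely many cells of diameter at most $1/n$. Split each cell into two parts of equal $\pi$-measure, and let $\chi_n=\pm1$ on the two parts. Then $\chi_n\pi\wto0$.

Put $\mu^n=\rho(1+\tau\chi_n)\pi$. By \eqref{eq:scale}, the density of $\cE_{\mu^n}$ is $\varphi(\rho)+\theta+\chi_n\psi$ for a fixed continuous $\psi$. Therefore
\begin{equation}
\mu^n\wto\mu,\qquad \cE_{\mu^n}\wto\cE_\mu+\theta\pi .
\label{eq:defect}
\end{equation}
By \eqref{eq:force}, $\ell_{\mu^n}(z)\to\tilde\ell(z)$, and also $\|z\|_{\mu^n}\to\|z\|_\mu$. Both limits are uniform on balls of $\bH$, which are precompact in $\bB$. For fixed $\lambda>0$, the suprema defining $\cS_\lambda(\mu^n)$ can be restricted to one such ball. Hence $\cS_\lambda(\mu^n)\to\tilde\cS_\lambda$, and (c) fails by \eqref{eq:gap}.

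Choose $n(\lambda)\ge1/\lambda$ with $\cS_\lambda(\mu^{n(\lambda)})\le\tilde\cS_\lambda+\lambda$. The constant curves $\mu^{n(\lambda)}$ converge weakly to the constant curve $\mu$, and
\[
\limsup_\lambda\fD_\lambda(\mu^{n(\lambda)})\le T\tilde\cS_0<T\cS_0(\mu)=\fD_0(\mu).
\]
So (b) fails.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:spikes}]
Take $s<1$ and $\theta$ as in the first case of step (D). Let $N_n$ contain the fraction $1/n$ of the $\pi$-measure of each cell. Put $\rho^n=s$ outside $N_n$ and $\rho^n=s_n>1$ on $N_n$, where $\varphi(s_n)=n\theta$. Since $\varphi$ is superlinear, $s_n/n\to0$, so $\rho^n\to s$ in $L^1_\pi$. Moreover \eqref{eq:defect} holds, and the rest of step (D) applies with $\tilde\cS_0=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
The force of a smooth $G$ is weakly continuous, so steps (A) and (C) above apply to $G$ and to $F+G$. For the energy $G$ alone, the functions $G$ and $\frac12\|\sD G'[\mu]\|_\mu^2$ are continuous: weakly in (i), and in total variation in (ii). A curve of finite action has compact image in the respective topology. Hence both functions converge uniformly along the curves of Lemma~\ref{lem:dense}, and step (B) applies.

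For $F+G$, let $\xi^n_t$ and $\xi_t$ represent the forces of $F$ at $\mu_t^n$ and $\mu_t$. Put $q^n=\sD G'[\mu^n]$ and $q=\sD G'[\mu]$. Then $q^n\to q$ uniformly, and the slope term is $\frac12\|\xi^n+q^n\|_{\mu^n}^2$. It remains to show $\int_0^T\ip{\xi^n}{q^n}_{\mu^n}\dd t\to\int_0^T\ip\xi q_\mu\dd t$. With an $\bH$-valued step function in place of $q^n$ and $q$, this follows from Lemma~\ref{lem:energy}, \eqref{eq:force}, and bounded convergence. Such functions approximate $q$ uniformly, and $\int_0^T\|\xi^n\|^2_{\mu^n}\dd t$ is bounded, so the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rel}]
Put $\nu=\sigma\pi$. From $pP(\sigma)=\sigma^p-1$ and $\sigma^{p-1}=1+(p-1)\zeta$ we obtain
\begin{align*}
p\,\cE_{\mu|\sigma}&=(p\,\cE_\mu+\mu-\pi)-\zeta\mu-\sigma^{p-1}(\mu-\nu),\\
(p-1)\cE_{\mu|\sigma}&=((p-1)\cE_\mu+\mu-\pi)-P(\sigma)\pi-\sigma^{p-1}(\mu-\nu).
\end{align*}
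For $z=(v,r)$, test the first identity with $r$ and the second with $-\DIV_\pi v$. Use \eqref{eq:force} and $\int P(\sigma)\DIV_\pi v\dd\pi=-\int v\cdot\nabla\zeta\dd\nu$. The result is
\begin{equation}
0=\int c_z\dd\cE_{\mu|\sigma}+\int Lz\dd(\mu-\nu)-\ip uz_\mu-\ell_\mu(z).
\label{eq:identity}
\end{equation}
Let $w$ be the field of the flow. By \eqref{eq:edi}, by \eqref{eq:ce} with $\psi=\zeta$, and by $\partial_tP(\sigma)=\sigma\,\partial_t\zeta=\sigma Lu$,
\[
E(\mu_t|\sigma_t)-E(\mu_0|\sigma_0)\le\int_0^t\Big(-\|w\|^2_{\mu,\lambda}+\ip uw_\mu-\int Lu\dd(\mu-\nu)\Big)\dd s .
\]
Add \eqref{eq:identity} to the integrand, and replace $-\ell_\mu(z)$ by $\ip wz_{\mu,\lambda}$ using \eqref{eq:flow}. The inner products combine to
\[
-\ip{w-u}{w-z}_\mu-\lambda\ip w{w-z}_{\bH}\le\tfrac14\|z-u\|_\mu^2+\tfrac\lambda4\|z\|_{\bH}^2,
\]
because $-\ip xy\le\frac14\|x-y\|^2$ in any Hilbert space.
\end{proof}

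\begin{proof}[Proof of Theorem~\ref{thm:flows}]
Let $\mu^n$ be $\lambda_n$-flows with well-prepared data, where $\lambda_n\to0$ and $\lambda_n=0$ is allowed. By \eqref{eq:edi}, their energies and masses are uniformly bounded.

\medskip\noindent\underline{Step 1: comparison with classical solutions.}
We claim that for all $T,\eps>0$ there is a classical solution $\sigma$, depending only on $\mu_0$, $T$, and $\eps$, such that
\begin{equation}
\limsup_n\ \sup_{t\le T}E(\mu^n_t|\sigma_t)\le\eps .
\label{eq:key}
\end{equation}
For any $\sigma$, the last integrand in \eqref{eq:relineq} is at most $\|c_z^+\|_\infty E+C\|z-u\|_{\bB}$. Apply Gr\"onwall's lemma, let $n\to\infty$, and then let $z\to u$ in $L^2(0,T;\bB)$. The left-hand side of \eqref{eq:key} is thus at most
\[
\Lambda\,E(\mu_0|\sigma_0),\qquad \Lambda=\exp\int_0^T\|c_{u_t}^+\|_\infty\dd t .
\]
In case (C), take $\sigma_0=\rho_0$.

In cases (A) and (B) we have $c_u=-bp\,\varphi'(\sigma)$. Let $0<m<1<M$ and $m\le\sigma_0\le M$. By comparison and $\partial_t\log\Phi_t=-\varphi'(\Phi_t)$,
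\[
\Lambda\le(\Phi_T(m)/m)^p\quad\text{if }p>0,\qquad \Lambda\le M^{-p}\quad\text{if }p\le0 .
\]
Let $\bar\sigma$ be $\rho_0$ truncated to $[m,M]$, with the value $M$ on a $\pi$-null set carrying $\mu_0^\perp$. Smooth functions $\sigma_0$ with values in $[m,M]$ approximate $\bar\sigma$ in $L^1(\mu_0+\pi)$. By \eqref{eq:rel}, we can therefore make $E(\mu_0|\sigma_0)$ arbitrarily close to $E(\mu_0|\bar\sigma)=I_m+J_M$, where
\[
I_m=\int_{\{\rho_0<m\}}m^p\varphi\Big(\frac{\rho_0}m\Big)\dd\pi,\qquad
J_M=\int_{\{\rho_0>M\}}M^p\varphi\Big(\frac{\rho_0}M\Big)\dd\pi+\rec M^{p-1}\mu_0^\perp(\Omega).
\]
For $s$ between $1$ and $\rho$, we have $s^p\varphi(\rho/s)=\int_s^\rho(\varphi'(s')-\varphi'(s))\dd s'\le\varphi(\rho)$. So $J_M\to0$ as $M\to\infty$. Likewise $I_m\to0$ as $m\to0$ if $\rho_0>0$ a.e.

If $p>0$, then $\varphi\le1/p$ on $[0,1]$. The factor $m^p$ in $I_m$ cancels the factor $m^{-p}$ in the bound for $\Lambda$:
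\[
\Lambda(I_m+J_M)\le\tfrac1p\,\Phi_T(m)^p\,\pi(\rho_0<m)+m^{-p}J_M .
\]
As $m\to0$, we have $\Phi_T(m)\to0$ if $p\ge1$, and $\pi(\rho_0<m)\to0$ if $p<1$. Choose first $m$ small and then $M$ large.

If $p\le0$, then $\rho_0>0$ a.e.\ and $\varphi(s)\le\rec s$ for $s\ge1$. Hence
\[
\Lambda(I_m+J_M)\le M^{-p}I_m+\rec\,\mu_0(\Omega)/M .
\]
Choose first $M$ large and then $m$ small. This proves \eqref{eq:key}.

\medskip\noindent\underline{Step 2: passage to the limit.}
By \eqref{eq:edi} and Lemma~\ref{lem:compact}, a subsequence converges locally uniformly in time to a curve $\mu$ with a driving field $w$. By lower semicontinuity, $0\le E(\mu_t|\sigma_t)\le\eps$ on $[0,T]$. The functions
\[
F(\mu_t^n)-E(\mu_t^n|\sigma_t)=\int\zeta_t\dd\mu^n_t-\int P(\sigma_t)\dd\pi
\]
converge uniformly on $[0,T]$ to the continuous function $F(\mu_t)-E(\mu_t|\sigma_t)$. Since $\eps$ is arbitrary, $F(\mu^n_t)\to F(\mu_t)$ uniformly on $[0,T]$, and $t\mapsto F(\mu_t)$ is continuous.

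By Lemma~\ref{lem:energy} and \eqref{eq:force}, $\ell_{\mu_t^n}(z)\to\ell_{\mu_t}(z)$ boundedly in $t$. Also $\lambda_n\int_0^T\|w^n\|_{\bH}\dd t\le C\sqrt{\lambda_n}$. Multiply \eqref{eq:flow} by a continuous function of time, integrate, and pass to the limit. Since $\bH$ is separable, we obtain \eqref{eq:flow} with $\lambda=0$. Lemma~\ref{lem:compact} gives \eqref{eq:edi}. So $\mu$ is a $0$-flow.

\medskip\noindent\underline{Step 3: uniqueness.}
In cases (B) and (C), apply \eqref{eq:key} to two $0$-flows from $\mu_0$, viewed as constant sequences. The constant in \eqref{eq:coercive} does not depend on $\eps$, so the two flows coincide.

In case (A), \eqref{eq:flow} and \eqref{eq:pointwise} give $\partial_t\rho=-g(\rho)$ for $\pi$-a.e.\ $x$. For $p<1$ they also give $\mu_t^\perp=e^{-t/(1-p)}\mu_0^\perp$. Thus $\rho_t=\Phi_t(\rho_0)$ where $\rho_0>0$. For $p\ge1$ a solution cannot leave zero, because $\Phi_t(s)\to0$ as $s\to0$, locally uniformly in $t$. So the $0$-flow is unique. If $\rho_0>0$ a.e., then $F(\mu_t)\to0$ by dominated convergence.

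In all cases, uniqueness shows that the whole family converges.

\medskip\noindent\underline{Step 4: Hellinger distance and infinite horizon.}
If $\mu_0\ll\pi$, then $\mu_t\ll\pi$ for all $t$ in each of the three cases. Let $t_n\to t<\infty$. By Step 2, both $\mu^n_{t_n}$ and $\mu_{t_n}$ converge weakly to $\mu_t$, and their energies converge to $F(\mu_t)$. Lemma~\ref{lem:energy} gives $\FR(\mu^n_{t_n},\mu_{t_n})\to0$, which is uniform convergence on $[0,T]$.

Finally, suppose $F(\mu_t)\to0$. The energy of a $\lambda$-flow with $\lambda>0$ is non-increasing, so $\limsup_\lambda\sup_{t\ge T}F(\mu^\lambda_t)\le F(\mu_T)$. By \eqref{eq:coercive} with $\sigma=1$, both flows are uniformly close to $\pi$ on $[T,\infty)$ for large $T$ and small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) The masses of $\mu^\lambda_t$ are bounded independently of $\lambda$. By \eqref{eq:coercive},
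\[
\int L(z-u)\dd(\mu^\lambda-\sigma\pi)\le C\|z-u\|_{\bB}\sqrt{E(\mu^\lambda|\sigma)}\le C\|z-u\|^2_{\bB}+E(\mu^\lambda|\sigma).
\]
It suffices to consider $z$ for which the integral in (i) is no larger than for $z=0$. For these, $\int_0^T\|c_z\|_\infty\dd t$ is bounded independently of $\lambda$. Apply Gr\"onwall's lemma to \eqref{eq:relineq}, and then \eqref{eq:coercive}.

(ii) The first inequality follows from $\varphi(s)\ge(\sqrt s-1)^2$. For the second, take $z=u$ in \eqref{eq:relineq}. Here $E(\mu_t^\lambda|\sigma_t)=\mathrm D_1(\mu^\lambda_t|\mu_t)$, and both the growth rate of $u$ and $c_u$ equal $-e^{-t}\log\sigma_0$. Therefore
\[
\frac\lambda4\int_0^\infty\|u\|^2_{\bH}\dd t=\frac\lambda8\|\log\sigma_0\|_{\cH}^2,\qquad
\exp\int_0^\infty\|c_u^+\|_\infty\dd t=\frac1{\min\{1,\min\sigma_0\}},
\]
and Gr\"onwall's lemma gives the bound.

(iii) Define $Q_\nu$ on $\cH$ by $\ip{Q_\nu f}{f'}_{\cH}=\int ff'\dd\nu$. The operator $Q_\pi$ is compact. It has infinite rank, because $\cH$ is dense in the infinite-dimensional space $L^2_\pi$. So its positive eigenvalues form a sequence tending to zero. Let $\lambda$ be one of them, let $\psi$ be a unit eigenvector, and put $\sigma_0=e^{\eps\psi}$.

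By \eqref{eq:density} and \eqref{eq:flow}, $\mu_t^\lambda=e^{\omega_t}\pi$, where $\omega_t\in\cH$ solves
\[
\dot\omega=-\omega+R_t\omega,\qquad R_t=\lambda(Q_{\mu_t^\lambda}+\lambda)^{-1},\qquad\omega_0=\eps\psi .
\]
Since $R_t\le I$, we have $\|\omega_t\|_{\cH}\le\eps$, and so $|\omega_t|\le\frac1{10}$. Put $R=\lambda(Q_\pi+\lambda)^{-1}$. Inversion reverses the order of positive operators, so $e^{-1/10}R\le R_t\le e^{1/10}R$. Hence $\|R_t-R\|\le e^{1/10}-1<0.11$.

As $R\psi=\psi/2$, the function $y=\ip\omega\psi_{\cH}/\eps$ satisfies $|\dot y+y/2|\le0.11$ and $y(0)=1$. Thus $y(1)-e^{-1}\ge e^{-1/2}-0.11-e^{-1}>\frac18$. Since $\log\sigma_1=e^{-1}\eps\psi$, the mean value theorem gives
\[
\FR^2(\mu_1^\lambda,\mu_1)\ge e^{-1/10}\|\omega_1-\log\sigma_1\|^2_{L^2_\pi}
\ge e^{-1/10}\lambda\,\ip{\omega_1-\log\sigma_1}{\psi}_{\cH}^2\ge\frac{\lambda\eps^2}{80}.\qedhere
\]
\end{proof}

\section{Discussion}
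\label{sec:discussion}
Formula \eqref{eq:force} accounts for both the positive and the negative results. A regression onto $\cH$ sees a measure through local averages of its mass and of its energy. Weak convergence controls only the first of these. For well-prepared data, the relative energy inequality controls the second, so the learned flows can converge even where weak EDP-convergence fails.

Several cases remain open. We have not constructed recovery families for curves with vacuum in the FR geometry when $0<p\le\frac12$, nor in the W and WFR geometries when $p<1$. In the presence of transport, our convergence theorem for solutions needs smooth positive data unless $p=1$. All results assume a compact domain. Finally, where (d) fails we have shown that $\fD_0$ is not the weak $\Gamma$-limit, but we have not determined whether a weak $\Gamma$-limit exists or whether it depends on the kernel.

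\appendix
\section{Other related works}
Passing to the limit separately in the rate and slope terms is the scheme of \citet{SS}, which \citet{ZM} applied to the present problem. Step (A) in the proof of Theorem~\ref{thm:main} follows that scheme. EDP-convergence goes back to \citet{LMPR}. The unregularized flows of the power entropies are studied by \citet{MZ}.

For KL in the W geometry on $\R^d$, \citet{He22} prove well-posedness of the regularized Stein flow and compare it with the Fokker-Planck equation in relative entropy. \citet{He26} give finite-particle rates, and they use a source condition to pass to the true Fisher information. Our existence proof by characteristics is of the kind used for the Stein equation by \citet{LLN}. A different line of work mollifies the energy or the dynamics and studies small bandwidths; see \citet{CCP}, \citet{LSW}, \citet{LLM}, and \citet{CSW}. In the present paper the kernel and the energy are fixed.

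The relative energy method is due to \citet{Daf} and DiPerna. The proportionality of relative pressure and relative energy for power laws is familiar from gas dynamics and its diffusive limits \citep{LT}. So is the use of the method to remove energy defects \citep{FGSW}; see \citet{HHL} for a recent application to gradient flows. What we add is the comparison field $z$ in \eqref{eq:relineq}, which absorbs the ridge penalty, and the cancellation that allows rough initial data.

Mollifying mass and flux together is standard \citep[Chapter~8]{AGS}. Approximation by regular paths for rate functionals of porous medium type was obtained by \citet{FG} through a well-posedness theory for the skeleton equation. Lemma~\ref{lem:mollify} gives the approximation needed here directly.

\end{document}
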